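# On the Optimal Speedup of Parallel Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) is routinely parallelized in the hope that $M$ workers will reach the decisions of the sequential algorithm about $M$ times sooner. We determine how far this is possible on deep trees. For $n$ rollouts on trees of depth $D$, the best worst-case speedup at which UCT can be reproduced is $M^{\Theta(\theta)}$, up to factors polynomial in $D$, where

$$\theta=\frac{\log(2\log n/\log M)}{\log(2D/\log M)}.$$

This holds for returns in $[0,1]$ and every fixed exploration constant, once $D$ exceeds a fixed power of $\log n$. When returns are large relative to the exploration constant and $M=n^{o(1)}$, the exponent is $(1+o(1))\theta$. The speedup is attained by a simple algorithm that reproduces the search tree of UCT, PUCT or any other local tree policy exactly. The matching impossibility result covers *every* parallel algorithm, even one that only has to find the same optimal action as UCT. In particular, at polylogarithmic depth, polynomially many workers can be limited to a speedup of $M^{O(1/\log\log n)}$. On the same problems, parallelization multiplies the cumulative regret by $M^{1-o(1)}$.

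## 1 Introduction

MCTS (Kocsis & Szepesvári, 2006) is the planning component of the strongest Go programs (Silver et al., 2017) and of many other decision-making systems. Most of its running time is spent evaluating nodes, so implementations distribute evaluations over many workers. This has a cost, because a rollout launched before its predecessors return cannot use what they will find.

Liu et al. (2020b) initiated a theory of this cost. They measure it by the *excess regret* over sequential UCT and give necessary conditions for it to vanish. One condition asks the parallel action values to agree in expectation with the sequential ones, and none of the algorithms they examine meets it. Their regret bound concerns trees with a single decision. The question behind their work therefore remains open for deep trees: *how much speedup can be obtained without losing the performance of sequential search?*

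We answer this question in the worst case, with matching bounds. On the negative side, we construct planning problems that UCT solves in $n$ rollouts and that no parallel algorithm solves much faster. The bound assumes nothing about the algorithm's statistics or architecture. On the positive side, we give an algorithm whose final statistics *equal* the sequential ones, and whose speedup matches this limit.

## 2 Preliminary: Sequential and Parallel Tree Search

An *instance* is a deterministic Markov Decision Process (MDP) unrolled into a rooted tree of depth at most $D$. The ordered children of a node correspond to its available actions. Each node $v$ has a value $x(v)$. At a terminal node this is the reward of the episode. Elsewhere it is the output of an evaluator, such as a value network.

A *rollout* descends from the root, stops at the first node that is unvisited or terminal, and returns that node's value. At a visited node $v$, UCT takes the first unvisited child if there is one. Otherwise it takes the action with the largest *index*

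$$Q(v,a)+c\sqrt{\frac{2\ln\sum_{a'}N(v,a')}{N(v,a)}},\tag{1}$$

breaking ties toward the first. Here $N(v,a)$ counts the earlier rollouts through $(v,a)$, and $Q(v,a)$ is their mean return. We call the second term the *bonus*.

A tree policy is *local* if its choice at $v$ depends only on the evaluation of $v$ and on the earlier rollouts through $v$, seen from $v$ downward. UCT, AlphaZero's PUCT and their two-player versions are local.

A *parallel algorithm* with $M$ workers runs in rounds. In each round it queries at most $M$ nodes and learns their values and children. It may be randomized. As in Liu et al. (2020b), evaluations dominate the running time, so other computation is free.

**Main challenges.** One return can redirect the next rollout at any of $D$ ancestors, so an algorithm must guess which evaluations will be needed. A lower bound faces the opposite difficulty. UCT passes only a running average up the tree, and with bounded returns that average moves slowly. Long chains of dependence must be forced through this channel without making UCT waste rollouts, since a parallel algorithm could skip the waste.

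## 3 Overview of the Main Results

Throughout, $\log$ is base 2, $D\ge2$, and $2\le M\le n\le 2^D$. Put

$$p=\log\frac{2\log n}{\log M},\qquad q=\log\frac{2D}{\log M},\qquad \theta=\frac pq\in(0,1].$$

Our algorithm works for all these parameters. We prove matching impossibility results in two regimes, both with values in $[0,1]$.

- **Normalized regime (N).** The constant $c>0$ is fixed and $D\ge\max\{D_0(c),(\log n)^{35}\}$, for a constant $D_0(c)$.
- **Wide-range regime (W).** Here $c\le n^{-2}$ and $D\ge 2^{24}\log n$. By rescaling, this covers any fixed $c$ with values in $[0,cn^2]$.

In both regimes the optimal speedup is $M^{\Theta(\theta)}$, up to factors polynomial in $D$. Two examples illustrate the law.

- In (N), take $D$ polylogarithmic in $n$ and $M=n^{\Omega(1)}$. The optimal speedup is $M^{\Theta(1/\log\log n)}$, which is smaller than every fixed power of $M$.
- In (W), take $D=(\log n)^d$ and $\log M=(\log n)^m$ with $0<m<1<d$. The optimal speedup is $M^{(1-m)/(d-m)+o(1)}$.

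**Scope.** These are asymptotic worst-case results, and the constants are not optimized. The hard instances use an adversarial evaluator and contain states with a single action. We identify the leading constant of the exponent only in (W).

## 4 Optimal Speedup: Theory and Implications

### 4.1 What Is the Best Speedup Without Loss?

**Lossless algorithms.** A parallel algorithm is *lossless* if, on every instance, with probability at least $2/3$ it outputs the search tree and statistics that sequential UCT has after $n$ rollouts.

**Speedup.** Consider instances with depth at most $D$, at most two actions per state, and values in $[0,1]$. Let $R^*$ be the least number of rounds in which an $M$-worker algorithm can be lossless on them. The optimal speedup is $S^*=n/R^*$.

**Theorem 1.** *For every $c\ge0$,*

$$S^*\ \ge\ \frac1{2D}\,M^{\max\{p-3,\,1/2\}/(q+\log q+7)}\ \ge\ \frac1{2D}\,M^{\theta/56}.$$

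*Conversely, $S^*\le D^3M^\beta$, where, for an absolute constant $C$,*

$$\beta=140\,\theta\ \text{ in (N)},\qquad \beta=\frac{p+\log p+C}{q}\ \text{ in (W)}.\tag{2}$$

If $M=n^{o(1)}$, then $p\to\infty$, and in (W) both exponents are $(1+o(1))\theta$.

### 4.2 When Is Linear Speedup Impossible?

One might hope to avoid this limit by matching UCT's decisions without reproducing its tree. The next theorem rules that out.

**Theorem 2.** *Assume (N) or (W), let $n\ge D^3$, and put $\Gamma=2D^2M^\beta$. There is a distribution over instances on one fixed tree, of depth at most $D$ and with at most two actions per state, with the following properties. Each instance has one terminal* goal *of reward $1$, and all its other values lie in $[0,1/2]$. Moreover:*

1. *On every instance, at most $n/4$ of the first $n^2$ rollouts of UCT miss the goal.*
2. *Any algorithm with $M$ workers and $R$ rounds queries the goal with probability at most $R\Gamma/n$. It names the optimal action at the first state that offers a choice with probability at most $\frac12+2R\Gamma/n$.*

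The algorithm may know the distribution and may query nodes anywhere in the tree.

The instances are nested pointer chases. A subtree, which we call a *task*, ends by announcing one of $B$ symbols through its mean return. The symbol sends UCT into one of $B$ look-alike subtrees, where the next task begins. Each task is itself a chain of smaller tasks. A worker that runs ahead must therefore guess, and each guess divides its chance of being useful by $B$.

In (N) there is a further obstacle. UCT leaves a finished task only for a subtree that looks better, so values seemingly have to rise at every step and soon leave $[0,1]$. We cancel this rise using UCT's own exploration. Once a task is finished, the growth of the logarithm in Eq. (1) unlocks many slightly inferior branches above it. UCT explores them by a predictable amount, which lowers the task's apparent mean while preserving its symbol.

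### 4.3 Rethinking Excess Regret

In stochastic bandits, a delay of $M$ rollouts need only cost an *additive* $O(M)$ regret per arm (Joulani et al., 2013). In trees the cost can be multiplicative. Following Liu et al. (2020b), the regret of a rollout is the optimal return minus the return obtained.

**Corollary 1.** *In Theorem 2, suppose $M\ge2\Gamma$. Over $Mn$ rollouts, UCT has cumulative regret at most $n/4$. Every algorithm that performs these rollouts in $n$ rounds of $M$ has expected regret at least $\frac{M}{4\Gamma}\cdot\frac n4$.*

*Proof.* The first claim is part 1 of the theorem. By part 2, with probability at least $1/2$ the goal is missed throughout the first $\lfloor n/(2\Gamma)\rfloor\ge n/(4\Gamma)$ rounds. Each such round costs at least $M/2$. ∎

In the first example of Section 3, the factor $M/(4\Gamma)$ is $M^{1-o(1)}$. This applies to leaf, root and tree parallelization, to virtual loss, WU-UCT and BU-UCT, and to any other choice of modified statistics. The hard instance depends on $n$, so the statement concerns finite budgets rather than the limit on one fixed MDP.

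## 5 Attaining the Bound: A Lossless Algorithm

**Algorithm design.** Like Batch MCTS (Cazenave, 2021), our algorithm stores evaluations in a cache and replays the sequential search on it. The question is what to put in the cache. Locality gives a useful answer: the order in which a subtree is explored does not depend on the rest of the tree. Thus, if the sequential search needs anything more from a subtree, it needs the node at which that subtree's own replay is blocked.

**Algorithm details.** *Limited-Discrepancy MCTS* (LD-MCTS) has an integer parameter $k\ge0$. It first queries the root, and then repeats the following steps.

1. From each queried node $v$, replay the sequential search on cached values, for $n$ rollouts or until it needs an unqueried node. The child of $v$ leading to that node is *preferred*. If the replay finishes, prefer the first child.
2. If the replay from the root finishes, output its tree.
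3. Otherwise, query every unqueried node whose parent has been queried and whose path from the root takes at most $k$ non-preferred children.

Write $\binom{m}{\le k}=\sum_{j\le k}\binom mj$.

**Theorem 3.** *Consider any local tree policy and any instance of depth at most $D$ with at most $b\ge2$ actions per state. LD-MCTS outputs exactly the sequential search tree after $n$ rollouts. It uses at most $\sum_{j\le k}\binom Dj(b-1)^j$ workers. For every integer $r\ge0$, its number of rounds is at most*

$$\frac{n}{\binom{r}{\le k}}+b^r\binom{D+1}{\le r}.$$

The proof uses only locality, so intermediate rewards and discounting are allowed. Random simulations are covered by fixing a seed at each node. A terminal that is simulated afresh at every visit can be modeled as a binary tree of depth $\lceil\log n\rceil$ that holds its samples and is traversed by alternating between children.

## 6 Related Works

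Leaf, root and tree parallelization are due to Cazenave & Jouandeau (2007) and Chaslot et al. (2008). WU-UCT (Liu et al., 2020a) and BU-UCT (Liu et al., 2020b) account for unfinished simulations. Particle MCTS (Oren et al., 2026) comes with guarantees on the policy evaluation performed in each parallel iteration. Segal (2010) and Braun (2026) measure losses in playing strength empirically. Replaying sequential MCTS from a cache is the principle of Cazenave (2021), who credits Coulom. To our knowledge, no earlier work determines the optimal lossless speedup of MCTS.

The closest theory concerns classical search. Branch-and-bound admits near-linear speedup (Karp & Zhang, 1993), and Theorem 2 separates UCT from it. Karp & Zhang (1998), with an analysis partly due to Harting, obtain linear speedup on uniform AND/OR trees by evaluating all leaves of small *pruning number*. Our selection rule and the counting in Theorem 3 adapt their idea, and the term "discrepancy" comes from Harvey & Ginsberg (1995). Broder et al. (1991) prove lower bounds for parallel game-tree evaluation, and pointer chasing is a standard source of round lower bounds (Nisan & Wigderson, 1993). Coquelin & Munos (2007) and Orseau & Munos (2024) build trees on which UCT is extremely slow. We need trees on which it is efficient and cannot be overtaken.

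## 7 Conclusion

We determined the worst-case lossless speedup of UCT, up to a constant in the exponent and factors polynomial in the depth. For wide-range returns and $M=n^{o(1)}$, we also identified that constant. Linear speedup without loss is impossible in general, so a guarantee of it on deep trees must use assumptions about the environment or the evaluator.

---

# Supplementary Material

Appendix A proves Theorem 3. Appendix B proves a lower bound for nested pointer chasing, and Appendix C makes UCT carry out such a chase. Appendix D combines these results to prove Theorems 2 and 1. We write $[B]=\{1,\dots,B\}$.

## A Theoretical Justification of LD-MCTS

*Proof of Theorem 3.* The output is correct because it is a replay of the sequential search.

**Workers.** Encode the path to each node queried in a given round as a word over $\{0,\dots,b-1\}$, with $0$ for the preferred child, and pad it with zeros to length $D$. None of these nodes is an ancestor of another, so the words are distinct. Each has at most $k$ nonzero letters, which gives the stated bound.

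**Live nodes.** Let $U$ be the set of nodes visited by the $n$ sequential rollouts. It is closed under ancestors, and $|U|\le n$. At the start of a round, call a node *live* if its subtree contains an unqueried member of $U$. The algorithm continues exactly as long as the root is live. A *fork* is a queried node with at least two live children.

The preferred child of a live queried node $v$ is live. Indeed, by locality, the sequential rollouts through $v$ form a prefix, of length at most $n$, of the search started at $v$. This prefix needs an unqueried node. The first such node lies in $U$, and it is where the replay from $v$ is blocked.

Call a round *good* if every live node it queries has at least $r$ forks above it, and *bad* otherwise.

**Good rounds.** For each $I\subseteq[r]$ with $|I|\le k$, walk down from the root. At the $i$th fork, take a live non-preferred child if $i\in I$. In all other cases take the preferred child. The walk ends at a live unqueried node, which is queried in this round. In a good round the walk therefore meets at least $r$ forks, so different sets $I$ give different members of $U$. Hence there are at most $n/\binom r{\le k}$ good rounds.

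**Bad rounds.** In each bad round, choose a live node queried in it that has fewer than $r$ forks above it. Record its depth, the depths of those forks, and the action its path takes at each of them.

Suppose two rounds give the same record, with $v$ chosen in the earlier round and $v'$ in the later one. These are distinct nodes of equal depth. At the start of the earlier round, both were unqueried members of $U$, so their lowest common ancestor was a fork. The common record says that both paths take the same action there, a contradiction. The number of bad rounds is thus at most the number of records, which is at most

$$\sum_{j<r}b^j\binom{D+1}{j+1}\le b^r\binom{D+1}{\le r}.\qquad∎$$

## B A Lower Bound for Nested Pointer Chasing

Fix an even $B\ge8$. A *cell* holds a uniform label in $[B]$, independent of all other labels, and a query to the cell reveals it. A *chase* and its *exit* are defined recursively.

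- A single cell is a chase and is its own exit.
- The chase $F\triangleright G$ consists of a copy of $F$ and $B$ copies $G_1,\dots,G_B$ of $G$. Its exit is the exit of $G_J$, where $J$ is the label of the exit of $F$.

By induction, changing only the label of the exit does not change which cell is the exit.

Fix $\xi\in(0,1/2]$ and define

$$\alpha=1-\xi,\qquad \gamma=\frac{\log(4/\xi)}{\log(B/(2\xi))}\in(0,1],$$

$$\Phi(\text{cell})=1,\qquad \Phi(F\triangleright G)=\Phi(G)+\min\{\Phi(G),\alpha\Phi(F)\}.$$

**Lemma 1.** *Suppose an algorithm runs for finitely many rounds on a chase $E$ and makes $m_t$ queries in round $t$. Let $\tau_E$ be the first round in which it queries the exit, or $\infty$ if there is none. Then*

$$\mathbb E\sum_{t\le\tau_E}m_t^\gamma\ \ge\ \Phi(E)\Pr(\tau_E<\infty).$$

*In particular, $R$ rounds of $M$ queries hit the exit with probability at most $RM^\gamma/\Phi(E)$.*

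*Proof.* The claim is clear for a cell. Let $E=F\triangleright G$. By averaging, we may assume that the algorithm is deterministic.

Let $f_t$ and $g_{t,j}$ count the queries of round $t$ in $F$ and $G_j$. Let $\tau$ and $\tau_j$ be the first rounds in which their exits are queried, so that $\tau_E=\tau_J$. Let $\sigma$ be the first round by whose end at least $B/2$ of the $\tau_j$ have occurred. Put $\rho=\tau\wedge\sigma$, where $\wedge$ denotes the minimum.

Let $\mathcal H$ record the cells queried in rounds $t\le\rho$, and which of them are exits of $F$ or of some $G_j$. Changing only the label $J$ does not change $\mathcal H$. Hence $J$ is uniform and independent of $\mathcal H$.

For $t\le\rho$, the set $A_t=\{j:\tau_j\ge t\}$ is determined by $\mathcal H$ and has more than $B/2$ elements. Using concavity twice, together with $\xi^{1-\gamma}=4(2/B)^\gamma$, we get

$$m_t^\gamma\ \ge\ \alpha^{1-\gamma}f_t^\gamma+\xi^{1-\gamma}\Big(\sum_jg_{t,j}\Big)^\gamma\ \ge\ \alpha f_t^\gamma+\frac4{|A_t|}\sum_{j\in A_t}g_{t,j}^\gamma .$$

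Given $\mathcal H$ and $t\le\rho\wedge\tau_J$, the label $J$ is uniform on $A_t$. For $t>\rho$ we simply use $m_t\ge g_{t,J}$. Summing over rounds gives

$$\mathbb E\sum_{t\le\tau_J}m_t^\gamma\ \ge\ \alpha\,\mathbb E\!\!\sum_{t\le\rho\wedge\tau_J}\!\!f_t^\gamma\ +\ 3\,\mathbb E\!\!\sum_{t\le\rho\wedge\tau_J}\!\!g_{t,J}^\gamma\ +\ \mathbb E\sum_{t\le\tau_J}g_{t,J}^\gamma .\tag{3}$$

Put $\pi=\Pr(\tau_J<\infty)$ and $\pi'=\Pr(\tau_J\le\rho,\ \tau_J<\infty)$. We bound the three terms by induction.

*Third term.* Fixing all labels outside $G_J$ gives an algorithm for $G$. So this term is at least $\Phi(G)\pi$.

*Second term.* Stop that algorithm after round $\tau$, or after $B/2$ of the $\tau_j$ with $j\ne J$ have occurred, whichever comes first. It can recognize both events from the fixed labels. Up to round $\tau_J$, this agrees with stopping after $\rho$. So this term is at least $3\Phi(G)\pi'$.

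*First term.* Replace $J$ by a fresh uniform label $J'$, which preserves the joint law with $\mathcal H$. Fix $J'$ and the labels of all the $G_j$, and stop after round $\sigma\wedge\tau_{J'}$. This gives an algorithm for $F$, so the term is at least

$$\alpha\Phi(F)\Pr(\tau\le\sigma\wedge\tau_J,\ \tau<\infty).$$

If $\tau_J<\infty$, then either this event holds, or $\tau_J\le\rho$, or $\sigma<\tau$. Also $\Pr(\sigma<\tau)\le2\pi'$, because on that event $J$ has probability at least $1/2$ of naming a copy whose exit was queried by round $\rho$. The displayed probability is therefore at least $\pi-3\pi'$.

Altogether, Eq. (3) is at least

$$\alpha\Phi(F)\max\{\pi-3\pi',0\}+3\pi'\Phi(G)+\pi\Phi(G)\ \ge\ \pi\,\Phi(E).\qquad∎$$

## C Making UCT Follow Pointers

### C.1 The Common Framework

For a tree $X$, let $S_X(t)$ be the sum of the first $t$ returns of UCT started at its root. By locality, a copy of $X$ that has received $t$ visits inside a larger tree has mean $S_X(t)/t$. All statements below concern $t\le n^2$. We use convenient real values and rescale them to $[0,1]$ in Appendix D.

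In each regime we define *tasks*, which are trees carrying a *signal* $j\in[B]$. We also define a tree $\mathrm{Stage}(X;Y_1,\dots,Y_B)$, in which UCT works through the task $X$ and then moves into $Y_j$.

A *chain of length $h$* is built from tasks $X_w$, indexed by words $w$ over $[B]$ with $|w|<h$, and *end trees* $V_w$, indexed by words with $|w|=h$. It is the tree $V_\varnothing$ defined by

$$V_w=\mathrm{Stage}(X_w;V_{w1},\dots,V_{wB})\qquad(|w|<h).\tag{4}$$

Its *true word* is obtained by letting $w_{i+1}$ be the signal of $X_{w_1\cdots w_i}$.

A level-$0$ task is a terminal whose value encodes its signal. A level-$(i+1)$ task is a chain of length $\ell$ of level-$i$ tasks. Its end trees depend only on their words, and are chosen so that its signal is the last letter of the true word. Any fixed function of that letter can be signaled in the same way.

### C.2 The Wide-Range Regime

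Assume that all bonuses lie in $[0,1]$. Put $Z_j=4n(B+1-j)$. A *task of duration $T$ with signal $j$* is a tree with $S_X(t)\ge0$ for $t<T$ and $S_X(T)=-Z_j$.

For $T+2B\le n$, put

$$a_i=T+2(B-i),\qquad y_i=(Z_i-2n)/a_i\ \ge\ 2.$$

The root of the stage has value $Z_1$ and a single child $v_1$. For $i\in[B]$, the node $v_i$ has value $y_i$ and two children. The first, its *side*, starts a path of two nodes with values $-y_i$ and $Z_i$, followed by $Y_i$. The second is $v_{i+1}$, where $v_{B+1}$ is the root of $X$.

**Lemma 2.** *Let $X$ have duration $T$ and signal $j$. The first $T+2B+2$ rollouts of the stage enter no $Y_i$, have nonnegative partial sums, and have total $Z_1$. The following rollouts enter $Y_j$, up to and including the first one that makes $S_{Y_j}$ negative.*

*Proof.* The first two visits to $v_i$ return $y_i$ and $-y_i$. The side then has negative index. So UCT continues toward $X$ as long as $S_X\ge0$.

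After the $T$th visit to $X$, the child $v_{i+1}$ has mean $-Z_j/a_i$. For $i<j$, the side's mean is lower than this by at least $2n/a_i\ge2$. For $i=j$, it is higher by at least $2$. The next rollout therefore takes the side of $v_j$ and returns $Z_j$.

Now the side of $v_j$ has a nonnegative sum, while $v_{j+1}$ has mean at most $-4$. For $i<j$, the child $v_{i+1}$ has sum $0$, while the side has mean at most $-2$. So UCT enters $Y_j$ as long as $S_{Y_j}\ge0$. The root value $Z_1\ge Z_j$ gives the claims about the sums. ∎

A terminal of value $-Z_j$ is a task of duration $T_0=1$. For the end tree $V_w$ of a chain of length $\ell$, take a terminal of value $-\ell Z_1-Z_{w_\ell}$. By Lemma 2, the chain is a task with signal $w_\ell$ and duration

$$T_{i+1}=\ell(T_i+2B+2)+1.$$

For $\ell\ge2$, induction gives $\ell^i\le T_i\le(4B+6)\ell^i-(4B+5)$. Each stage adds depth at most $B+3$. All values have magnitude at most $4nB(\ell+1)$.

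### C.3 The Normalized Regime

Let $P$ be the largest even integer at most $D^{1/34}$, and set

$$B=\ell=P,\qquad \Lambda=P^5,\qquad \eta=P^{-7}.$$

Asymptotic notation refers to $P\to\infty$ with $c$ fixed, uniformly in all other parameters. We choose $D_0(c)$ so that $P$ is large enough for each estimate. In particular, $\log n\le P/2$.

Values will later be divided by $8$. So the bonus of a child with $a$ visits out of $N$ is $s(N)/\sqrt a$, where $s(N)=8c\sqrt{2\ln N}$. We have $s(N)\le P$ for $N\le n^2$, and $s(N)\ge1$ for $N\ge P^{50}$.

A tree has *floor* $f$ if $S_X(t)\ge ft$ for all $t$. Adding a constant to all values of a tree shifts its floor and does not change UCT's choices inside it.

**Gates.** For $P^{50}\le\tau\le n^2$, put $K=\lceil s(\tau)^2\rceil\le P^2$ and $h=s(\tau)/\sqrt K\in[1/2,1]$. The tree $\mathrm{Gate}(\tau;X,Y)$ starts with a path of $2K$ nodes of value $1$. The last of these has two children.

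- The first, its *main* child, is the root of $X$.
- The second, its *side*, starts a path of $K$ nodes of value $-h$ and then $2K$ nodes of value $1$, followed by $Y$.

These $5K$ added nodes are the *gate nodes*. Write $a$ and $b$ for the visit counts of main and side, and $N=a+b$. The gate is *shut* while $b\le K$, and *open* afterwards.

**Lemma 3.** *A gate has the following properties.*

- **(G1)** *Its visited gate nodes always have mean at least $1/3$, and so do the $3K$ nodes of the complete side path. In particular, if $X$ and $Y$ have floor $f\le1/3$, so does the gate.*
- **(G2)** *If main has nonnegative mean, $b=K$ and $N\le\tau$, then main is chosen.*
- **(G3)** *Suppose main is chosen with index at most $P^{-10}$. If $N\ge(1-P^{-5})\tau$, then $b\ge K$. If $N\ge(1+\eta/2)\tau$, then $b\ge3K$.*

*Proof.* (G1) follows from $(2-h)/3\ge1/3$. For $1\le b\le K$, the side index is

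$$h\left(\sqrt{\frac Kb\cdot\frac{\ln N}{\ln\tau}}-1\right).$$

This is nonpositive in the situation of (G2), where the main index is positive.

For (G3), an unvisited side would be taken first, so $b\ge1$. The displayed index is $\Omega(P^{-2})$ if $b<K$ and $N\ge(1-P^{-5})\tau$. It is $\Omega(P^{-8})$ if $b=K$ and $N\ge(1+\eta/2)\tau$, because $\ln\tau\le P$. For $K<b<3K$ and $N\ge\tau$, the side index is at least

$$\frac{b-K-hK}{b}+h\sqrt{K/b}\ \ge\ \frac1{K+1}.$$

All three bounds exceed $P^{-10}$. ∎

**Tasks and stages.** For an integer $T$ with $P^{60}\le T\le n$, put $u=u(T)=P^6/\sqrt T\le P^{-24}$. A *task of duration $T$ with signal $j$* is a tree with floor $0$ such that

$$S_X(t)=(\Lambda+j)\,u\,t\qquad\text{for all }t\ge T.$$

The stage uses the parameters

$$\delta=\frac{\Lambda u}{\eta},\quad m_0=\frac{s(T)^2}{\delta^2},\quad A=\Big\lfloor\frac{\eta T}{m_0}\Big\rfloor,\quad \kappa=\frac T{P^8},\quad \tau_i=\big(1+(3i+1)\eta\big)T,\quad \bar T=(1+4P^{-6})T.$$

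Note that $\delta\le P^{-12}$ and $P^{27}\le A\le P^{29}$. Writing $\langle y\rangle$ for a terminal of value $y$, define

$$\begin{aligned}
H_0&=X,& H_e&=\mathrm{Gate}(\tau_0;H_{e-1},\langle-\delta\rangle)&&(1\le e\le A),\\
&& C_i&=\mathrm{Gate}(\kappa;\langle(i+\tfrac12)u\rangle,Y_i)&&(i\in[B]),\\
W_{B+1}&=H_A,& W_i&=\mathrm{Gate}(\tau_i;W_{i+1},C_i)&&(i\in[B]).
\end{aligned}$$

The stage is $W_1$. The gates $H_e$ lower the mean from $(\Lambda+j)u$ to about $ju$. The gates $W_1,W_2,\dots$ then open in turn, and $C_j$ is the first side good enough to keep the search. There are $O(P^{31})$ gate nodes in all. This number is $o(uT)$ and $o(T/P^{10})$, since $uT\ge P^{36}$.

**Lemma 4.** *There are an integer $t_j\in[T,\bar T]$ and a number $\sigma_j\in[0,(B+1)ut_j]$, depending only on $c,P,T,j$, with the following property. Let $X$ have duration $T$ and signal $j$, and let $Y_j$ have floor $P^3u$. Then the stage has floor $0$. Its first $t_j$ rollouts enter no $Y_i$ and have total $\sigma_j$. All later rollouts enter $Y_j$.*

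*Proof.* **Step 1: lowering the mean.** We show by induction on $e$ that $S_{H_e}(t)\ge0$ for $t\le\bar T$.

By the inductive hypothesis, the main means at the gates $H_1,\dots,H_e$ are nonnegative. So a visited side is chosen only when its index is positive. For $b\ge3K$, that index is at most

$$-\delta+3K/b+s(\bar T)/\sqrt b .$$

Since $K/m_0=O(P^{-10})\delta$ and $s(\bar T)=(1+O(P^{-6}))s(T)$, every side count is at most $(1+O(P^{-6}))m_0$. The total number $\nu$ of visits to the terminals $\langle-\delta\rangle$ therefore satisfies

$$\nu\le(1+O(P^{-6}))\,\eta T,\qquad\text{and hence}\qquad \delta\nu\le(\Lambda+o(1))\,uT.\tag{5}$$

If $\nu=0$, the sum is nonnegative by (G1). If $\nu>0$, the lowest open gate had $N>\tau_0$ when it opened, by (G2), so $X$ has received at least $T$ visits. Whenever $X$ has at least $T$ visits and $t\le\bar T$,

$$S_{H_e}(t)=(\Lambda+j+o(1))\,uT-\delta\nu.\tag{6}$$

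This is positive by Eq. (5), which completes the induction.

For $(1+\eta/2)T\le t\le\bar T$, the task $X$ has at least $T$ visits whether or not $\nu=0$. By Eq. (6), $H_e$ then has index at most $2\Lambda u\le P^{-10}$ at its parent, since its bonus is at most $P/\sqrt T=o(u)$.

Now run $H_A$ for $t$ rollouts, where $(1+3\eta)T\le t\le\bar T$. By Eq. (5), $X$ has at least $(1+1.9\eta)T$ visits. In the last rollout that reached $X$, every gate chose main with $N\ge(1+\eta/2)\tau_0$. By (G3), each had $b\ge3K$, and so a side mean of at least $-\delta$. Comparing the two indices gives

$$-\delta+s(T)/\sqrt b\ \le\ 2\Lambda u=2\eta\delta .$$

Thus $b\ge m_0/(1+2\eta)^2$ at every gate, and $\nu\ge(1-O(\eta))\eta T$. With Eqs. (5) and (6),

$$S_{H_A}(t)/t=(j+o(1))\,u\qquad\text{for }(1+3\eta)T\le t\le\bar T.\tag{7}$$

**Step 2: reading the signal.** During the first $\tau_{j+1}$ visits to $W_{j+1}$, the gates $W_i$ with $i>j$ stay shut by (G2). So $W_{j+1}$ has nonnegative sums in that period. By Eq. (7), its mean is $(j+o(1))u$ for counts in $[(1+3.5\eta)T,\tau_{j+1}]$.

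Consider the gate $W_j$ while $a\le\tau_{j+1}$. Once it is open, $a\ge\tau_j-K$, so its main index is $(j+o(1))u$. By (G1), $C_j$ has floor $(j+\frac12)u$. Hence main is never chosen once $b\ge3K$. By (G3), it is then also never chosen once $N\ge(1+\eta/2)\tau_j$. Therefore $a\le(1+\eta/2)\tau_j+1<\tau_{j+1}$ at all times. It follows that $W_j$ has floor $0$, and has mean at least $(j-o(1))u$ at all counts from $(1+3.6\eta)T$ on.

The same argument applies to the gate $C_j$. Its main bonus is $o(u)$ at counts of at least $\kappa/2$, and $Y_j$ has floor $P^3u$. So its terminal receives at most $2\kappa$ visits, and none once its side path is complete.

Next we treat $i<j$ by downward induction. We claim that:

- the side count of $W_i$ is always $O(T/P^{10})$;
- $W_i$ has floor $0$;
- $W_i$ has mean at least $(j-\frac18)u$ at all counts from $(1+3.8\eta)T$ on.

The last two properties hold for $W_j$. Suppose they hold for $W_{i+1}$. If $W_i$ chooses its side with $b\ge K$, then $a\ge\tau_i-K$ by (G2), so the main mean is at least $(j-\frac18)u$. While $b\le\kappa$, the gate $C_i$ is shut, so the side mean is at most $(j-\frac12)u+O(P^2)/b$. Choosing the side thus requires

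$$P/\sqrt b+O(P^2)/b\ \ge\ 3u/8,$$

which forces $b=O(P^2/u^2)=O(T/P^{10})$. This is below $\kappa$, so $Y_i$ is never entered. In total, $O(T/P^9)$ rollouts of $W_i$ fail to reach $W_j$, and their sum is nonnegative by (G1). The other two claims now follow from the bounds for $W_j$.

Consequently the stage has floor $0$, and $Y_j$ is first entered after some number $t_j$ of rollouts, with

$$T\le t_j\le\tau_{j+1}+2\kappa+O(T/P^9)\le\bar T.$$

At that moment, each $W_i$ with $i\le j$ has mean at most $(j+\frac12+o(1))u$. This gives the bound on $\sigma_j$.

**Step 3: staying in $Y_j$.** The gates $W_j$ and $C_j$ never choose main again. Fix $i<j$, and let $a,b,N$ be the counts of $W_i$ just before rollout $t_j+1$. That rollout chooses main, with index at most $(B+1)u$ and with $N\ge(1+\eta/2)\tau_i$. By (G3), $b\ge3K$, so the side mean is nonnegative. The side bonus is therefore at most $(B+1)u$.

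Suppose that rollouts $t_j+1,\dots,t_j+m$ all enter $Y_j$, and put $\lambda=m/(a+m)$. Over these rollouts:

- the main mean rises by at least $\lambda(P^3-B-1)u$;
- the main bonus falls by at most $\lambda s(N)/\sqrt a\le\lambda u$;
- the side bonus is multiplied by $s(N+m)/s(N)\le1+\min\{m/a,P\}\le1+2P\lambda$.

Since $P^3-B-2>2P(B+1)$, main is chosen again. By induction on $m$, all later rollouts enter $Y_j$.

**Step 4: independence from the inside of $X$.** Consider the rollout that gives $X$ its visit number $\lceil(1+0.6\eta)T\rceil$. Up to then, every gate above $X$ is shut, because the first one to open would need $N>\tau_0$. In this rollout each of these gates chooses main, with index at most $2\Lambda u$ and with $N\ge T\ge(1-P^{-5})\bar T$. By (G3), each has side count exactly $K$.

After this rollout, the count and sum of $X$, and all counts and sums outside $X$, are determined by $c,P,T,j$. Every later visit to $X$ returns $(\Lambda+j)u$. The rest of the run, up to the first entry into $Y_j$, is therefore determined as well. In particular, so are $t_j$ and $\sigma_j$. ∎

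**Building the next level.** The terminal $\langle(\Lambda+j)u(T_0)\rangle$ is a task of duration $T_0=P^{60}$. In this regime, we add $P^3u$ to all values of each $V_{wi}$ when inserting it in Eq. (4). If the end trees have floor $0$, Lemma 4 then applies at every stage, and the chain has floor $0$.

Consider a chain of length $P$ of tasks of duration $T$, and put $T'=(P+1)T$. If its true word is $w$, then UCT reaches the end tree after $t_w$ rollouts of total $\sigma_w$ and stays there, where

$$t_w=\sum_{i=1}^P t_{w_i}\le T'-\frac T2,\qquad \sigma_w=\sum_{i=1}^P\big(\sigma_{w_i}+(i-1)P^3u\,t_{w_i}\big)\in[0,P^4u\,t_w].$$

Both numbers depend on the tasks only through $w$. Put

$$y=(\Lambda+w_P)\,u(T')\ \ge\ P^4u,\qquad z=\frac{yT'-\sigma_w}{T'-t_w}\in[y,\,2(P+1)y].$$

Choose the end tree so that, after its total shift of $P^4u$, it returns $z$ for $m=T'-t_w$ rollouts and $y$ afterwards.

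Such a tree exists. Take the first $m$ nodes that UCT visits in the infinite binary tree with all values equal to $z$, and make every other child of these nodes a terminal of value $y$. UCT balances its visits between children of equal mean, so this tree has depth at most $\log m+1$. Before the shift it has floor $0$.

The chain now has sum $yt$ for all $t\ge T'$, so it is a task of duration $T'$ with signal $w_P$. Thus level-$i$ tasks have duration $T_i=P^{60}(P+1)^i$. Each stage adds depth $O(P^{31})$, so each level adds depth $O(P^{32})$. Unshifted values lie in $[-1,1]$, and each level shifts a value by at most $P^4u\le P^{-20}$.

## D Proofs: The Optimal Speedup

### D.1 The Hard Instances

*Proof of Theorem 2.* Take a chain of length $g=\lceil\log n\rceil+1$ of level-$r$ tasks, with $r$ chosen below. Give all level-$0$ tasks independent uniform signals. Modify the first task $X_\varnothing$ to signal $1$ when its usual signal is odd, and $2$ when it is even. The end trees are terminals of value $0$ before any shift, except that the terminal of the true word is the goal and has a large value.

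The shape of the tree is fixed. At the first state with two actions, the side leads to the goal exactly when $X_\varnothing$ signals $1$.

**Hardness.** First consider the instance in which the goal keeps the value of an ordinary end terminal. Only the level-$0$ terminals then have random values. Viewing them as cells, a level-$i$ task is the chase $F_i$ given by

$$F_0=\text{cell},\qquad F_{i+1}=F_i\triangleright(F_i\triangleright\cdots\triangleright F_i)\quad(\ell\text{ factors, bracketed from the right}).$$

Its usual signal is the label of its exit. From the definition of $\Phi$,

$$\Phi(F_{i+1})=(1+(\ell-1)\alpha)\,\Phi(F_i),\qquad\text{so}\qquad\Phi(F_r)\ge(\alpha\ell)^r.$$

Once the labels in $X_\varnothing$ are fixed, the goal is the exit of the chase $E=F_r\triangleright(\cdots\triangleright(F_r\triangleright\text{cell}))$, with $g-1$ factors $F_r$. Here the end terminals are cells whose labels are unused. Since $\ell^r\le n\le2^{g-1}$,

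$$\Phi(E)\ \ge\ \min\{2^{g-1},\alpha\Phi(F_r)\}\ \ge\ \alpha(\alpha\ell)^r.$$

By Lemma 1 and $1/\alpha\le4^\xi\le2$, each of the goal and the exit of $X_\varnothing$ is queried with probability at most

$$\varepsilon=2\cdot4^{\xi r}\,RM^\gamma/\ell^r.\tag{8}$$

Until the goal is queried, the run on the real instance is identical. If neither node is queried on the modified instance, the answer does not use the label of the exit of $X_\varnothing$. More precisely, on the event that this exit is not queried, the answer on the modified instance is independent of that label, and is correct with probability $1/2$. The success probability on the real instance is therefore at most $\frac12+2\varepsilon$.

It remains to choose the parameters, verify part 1, and show that $\varepsilon\le R\Gamma/n$. We use $r\le\log n/\log\ell$ and $2^{-p}=\log M/(2\log n)$.

**Regime (N).** Let $r$ be the largest integer with $2gT_r\le n/4$. It is nonnegative because $n\ge D^3$. Since $g$ and $r+1$ are at most $P$, the depth is $O(P^{33})\le D$, and all ordinary values lie in $[-2,2]$. Give the goal the value $6$ and apply $x\mapsto(x+2)/8$. By Lemma 4, at most $g\bar T\le n/4$ rollouts miss the goal.

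The maximality of $r$ gives $n=O(P^{62})P^r\le D^2\ell^r$. Take $\xi=2^{-p}$. Then

$$\gamma\le\frac{p+2}{\log P},\qquad 4^{\xi r}\le M^{1/\log P}.$$

Since $p\ge1$ and $\log P\ge\log(2D)/35\ge q/35$, the total exponent of $M$ in Eq. (8) is at most $140\,\theta$.

**Regime (W).** Let $\ell=2^{\lceil q/(4p)\rceil}$, and let $B$ be the largest power of two with $8\ell B\log n\le D$. Since $D/\log n=2^{q-p}\ge2^{24}$,

$$\log B\ \ge\ q-p-\frac q{4p}-5\ \ge\ 3.$$

Let $r\ge0$ be the largest integer with $g(T_r+2B+2)\le n/4$. The depth is at most $(r\ell+g)(B+3)\le D$, and all ordinary values lie in $[-nD,nD]$. Give the goal the value $3nD$ and apply $x\mapsto(x+nD)/(4nD)$. Before this rescaling, the bonus is at most $8nDc\sqrt{\ln n}\le1$, as Appendix C.2 requires. By Lemma 2, at most $n/4$ rollouts miss the goal.

The maximality of $r$ gives $n\le8D\ell^r\le D^2\ell^r$. Take $\xi=2^{-p}/p$. Then $4^{\xi r}\le M^{4/q}$, and

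$$\gamma\ \le\ \frac{p+\log p+2}{q-q/(4p)-6}\ \le\ \frac{p+\log p+O(1)}{q},$$

where we used $q\ge\max\{p,24\}$. This gives the exponent in Eq. (2). ∎

### D.2 Matching the Two Bounds

*Proof of Theorem 1.* **Upper bound.** If $n<D^3$, then $S^*\le n<D^3$. Otherwise use the instances of Theorem 2. After $n$ rollouts, UCT's most visited action at the first choice is optimal. A lossless algorithm therefore finds that action with probability at least $2/3$. This forces $R^*\ge n/(12\Gamma)$, so $S^*\le24D^2M^\beta\le D^3M^\beta$.

**Lower bound.** Put $z=q+\log q+7\le8q$. Let $\frac12\log M\le m\le\log n$. The inequality $\binom N{\le t}\le(eN/t)^t$, valid for real $0<t\le N$, gives

$$2^{m/z}\binom{D+1}{\le m/z}\ \le\ \Big(\frac{2e(D+1)z}{m}\Big)^{m/z}\ \le\ (4ez\,2^q)^{m/z}\ \le\ 2^m.\tag{9}$$

Apply Theorem 3 with

$$b=2,\qquad k=\Big\lfloor\frac{\log M}{z}\Big\rfloor,\qquad r=\Big\lfloor\frac{\log n}{2z}\Big\rfloor.$$

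By Eq. (9) with $m=\log M$, at most $M$ workers are used. By Eq. (9) with $m=\frac12\log n$, the number of rounds is at most $n/\binom r{\le k}+\sqrt n$. Since $\binom r{\le k}\le2^r\le\sqrt n$, we obtain $S^*\ge\frac12\binom r{\le k}$.

We always have $\binom r{\le k}\ge2^{\min\{r,k\}}\ge\frac12M^{1/(2z)}$. If $p\ge3$, then $r\ge2^{p-3}k$, and $2^{p-3}\le D$, so

$$\binom r{\le k}\ \ge\ 2^{(p-3)k}\ \ge\ \frac{M^{(p-3)/z}}{D}.$$

These two estimates give the first inequality of the theorem. The second follows from $\max\{p-3,\frac12\}\ge p/7$ and $z\le8q$. ∎
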